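\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[left=2.5cm,right=2.5cm,top=2.5cm]{geometry}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Poi}{\mathrm{Poisson}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\begin{document}

\title{A Sharp Threshold for Finding a Planted Subgraph without Seeds,\\
with Implications for Local Graph Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a small community can be found without seed nodes and without reading
the whole graph. An Erd\H{o}s-R\'enyi subgraph with $m$ nodes and mean degree $a\ge\sqrt e$
is planted in an Erd\H{o}s-R\'enyi graph with $n$ nodes and mean degree $b$, where
$n^{\Omega(1)}\le m\le\sqrt n$. We identify a threshold $b_*(a)$. If $b<b_*$, then $n^{1-c}$
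neighbourhood queries recover the core of the community. If $b>b_*$, then no adaptive
algorithm with $n/\mathrm{polylog}(n)$ queries can even tell that a community is present,
whatever its computing power. As $a\to\infty$, the critical signal-to-noise ratio $a^2/b_*$
tends to $\Omega^2=0.3216\ldots$, where $\Omega e^\Omega=1$. This is strictly below the belief
propagation threshold $1/e$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A local clustering algorithm extracts one community from a large graph while reading only a
small part of it. The standard examples, Nibble \cite{ST13} and Approximate Personalized
PageRank (APPR) \cite{ACL06}, start from seed nodes inside the community.
Avrachenkov, Kadavankandy and Litvak \cite{AKL18} examined Personalized PageRank on an
Erd\H{o}s-R\'enyi (ER) graph with a planted ER subgraph. They proved that it follows its mean
field when the seeds are numerous, and can fail to concentrate when they are scarce. They also
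noted that a community of linear size can be found with no seeds at all. Their work raises the
question whether, for a small community, the need for seeds is a weakness of particular
methods or a property of the problem.

Most of what is known about this model concerns algorithms that read the entire graph. Let $a$
and $b$ be the mean degrees of the subgraph and of the background, and let $\lambda=a^2/b$.
Exhaustive search detects the subgraph for every $a>1$ \cite{VA15}. For communities of size
$n^{1-o(1)}$ and large degrees, belief propagation succeeds when $\lambda>1/e$, and
estimators based on tree-like neighbourhoods fail below this value \cite{M15,HWX18}. A positive
fraction of seeds removes that barrier \cite{KACS18}. For communities smaller than $\sqrt n$,
global counts of trees or paths can beat the spectral threshold \cite{Betal10,CMSW25}.

Query complexity has mainly been studied in dense graphs, where a query tests one pair of nodes
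\cite{RS20,MAC20,HMP21}; see also \cite{H26}, and \cite{Betal26} for block models with
logarithmic degrees. In bounded degree graphs, collisions of random walks are used to test
expansion and the presence of large clusters \cite{GR00,Cetal18}. We are not aware of an earlier
sharp threshold for finding a small planted subgraph of a sparse graph with sublinearly many
queries.

Here we establish such a threshold, over all adaptive algorithms. Let $L$ be the likelihood
ratio between the neighbourhood of a community node and that of an ordinary node, and let
$\varphi(s)=b(a/b)^s\,\E L^s$. We show that for $n^{\Omega(1)}\le m\le\sqrt n$, and apart from
one critical value of $b$, a seedless algorithm needs $n^{1-o(1)}$ queries if and only if
\begin{equation}
\label{eq:H}
\varphi(\sigma)<1\quad\mbox{and}\quad\varphi\Big(\frac{\sigma}{2-\sigma}\Big)<1
\qquad\mbox{for some }\sigma\in(1,2).
\end{equation}
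The two directions are Theorems~\ref{thm:upper} and~\ref{thm:lower}. The lower bound uses no
computational assumption. For large degrees, (\ref{eq:H}) becomes
$\lambda<\Omega^2=0.3216\ldots$ (Theorem~\ref{thm:large}).

Two moments appear because the algorithm performs two operations. It first sifts a large random
sample to obtain a short list of candidate seeds, at a rate governed by the right end of the
interval $\{\varphi\le1\}$. It then grows trees from the candidates until those in the community
collide, at a rate governed by the left end. The lower bound shows that when this strategy saves
nothing, no strategy does. Its main difficulty is that an algorithm with nearly $n$ queries sees
a great many cycles, so the explored graph cannot be coupled with a tree.

Several ingredients come from elsewhere. The recursion for $L$, and its second moment, are
those of belief propagation \cite{M15,HWX18}; likelihood ratios of Galton-Watson trees play a
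similar role in graph alignment \cite{GML21}. The use of collisions goes back to \cite{GR00}.
The potential (\ref{eq:Psi}) is modelled on the hypercontractive inequality for global functions
\cite{KLLM24}.

Section~\ref{sec:model} defines the model and the threshold. Section~\ref{sec:upper} gives the
algorithm and Section~\ref{sec:lower} the lower bound. In Section~\ref{sec:large} we evaluate the
threshold for large degrees. Section~\ref{sec:implications} discusses what a seed is worth, and
Section~\ref{sec:conclusions} lists open questions.

\section{Graph model, queries and notation}
\label{sec:model}

Table~\ref{tab:notation} collects the main symbols. Fix $a\ge\sqrt e$ and $b>0$, and let
$m\to\infty$ with $m=o(n)$. The community $\mathcal C$ is a uniformly random set of $m$ out of
$n$ nodes, which we call \emph{members}. In the graph $G$, two members are adjacent with
probability $q=a/m$ and any other two nodes with probability $p=b/n$, independently.
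A \emph{query} names any node and returns the list of its neighbours. Algorithms may be adaptive
and randomized, and they know $a,b,m,n$.

We use the following standard facts \cite{JLR00,P90}, which hold asymptotically almost surely
(a.a.s.). All degrees in $G$ are at most $\log n$. The graph $G[\mathcal C]$ has a giant component
$\Gamma$ with $(\zeta+o(1))m$ nodes, where $1-\zeta=e^{-a\zeta}$, $\zeta>0$. Its other components
have $O(\log m)$ nodes and at most one cycle each. The 2-core $\mathcal K$ of $\Gamma$ has
$(\zeta-a\zeta(1-\zeta)+o(1))m$ nodes, which is over $99\%$ of $\mathcal C$ when $a\ge8$. An
algorithm \emph{recovers the community} if its output differs from $\mathcal K$ in $o(m)$ nodes.

Let $\P_0$ be the law of the Galton-Watson tree with $\Poi(b)$ offspring. Under $\P_1$ the root is
a member, every node has $\Poi(b)$ non-member children, and every member has in addition $\Poi(a)$
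member children. Children are listed in random order. Put $r=a/b$. The probability that a member
has $d$ children, of which exactly $i$ prescribed ones are members, is $e^{-a}r^i$ times the
$\Poi(b)$ probability of $d$. Hence the likelihood ratio of the first $t$ generations, with
membership hidden, is given by
\begin{equation}
\label{eq:L}
L_0=1,\qquad L_t=e^{-a}\prod_{v\text{ child of the root}}\big(1+rL^{(v)}\big)\ \ge e^{-a},
\end{equation}
where $L^{(v)}$ is the likelihood ratio of the visible subtree of $v$. For $s\ge1$ define
\[
M_t(s)=\E_0L_t^s,\qquad \varphi_t(s)=br^sM_t(s),\qquad
M(s)=\sup_tM_t(s),\qquad\varphi(s)=br^sM(s).
\]
Since $L_t$ is a martingale, $\varphi_t$ increases to $\varphi$. All these functions are
log-convex, and $\varphi(1)=a$. From (\ref{eq:L}),
\begin{equation}
\label{eq:M}
\log M_{t+1}(s)=b\,\E_0\big[(1+rL_t)^s-1-srL_t\big].
\end{equation}
In particular, for $t\ge1$ the function $\log\varphi_t$ is finite and grows superlinearly.
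The threshold is
\[
b_*=b_*(a)=\inf\{b:\mbox{ condition (\ref{eq:H}) holds}\}.
\]

\begin{lemma}
\label{l:phi}
(i) If $s>1$ and $\varphi(s)<\infty$, then increasing $b$ strictly decreases $\varphi(s)$.
(ii) We have $\varphi(2)<1$ if and only if $\lambda<1/e$, and then $\varphi(2)$ is the root
$\beta\in(0,1)$ of $\beta=\lambda e^\beta$.
(iii) We have $ea^2\le b_*<\infty$, and for $b>b_*$ condition (\ref{eq:H}) holds with some
$\sigma\ge4/3$.
\end{lemma}
\noindent{\bf Proof:}
For $b'>b$, attach to every node $\Poi(b'-b)$ new children, each carrying a $\Poi(b')$
Galton-Watson tree. This turns $\P_0,\P_1$ into the corresponding laws for $b'$. By Jensen's
inequality $M_t(s)$ does not increase, while $br^s=a^sb^{1-s}$ decreases. This gives (i).
By (\ref{eq:M}), $\varphi_{t+1}(2)=\lambda e^{\varphi_t(2)}$ with $\varphi_0(2)=\lambda$, which
gives (ii).

For $1<s\le2$ we have $(1+y)^s-1-sy\le y^s$, so $\varphi_{t+1}(s)\le br^se^{\varphi_t(s)}$.
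Thus (\ref{eq:H}) holds with $\sigma=4/3$ for large $b$, and by (i) it holds for all $b>b_*$.
If it holds with $\sigma<4/3$, then $br^\sigma<1$ gives $b>a^4\ge ea^2$. Then $\varphi(2)<1$, and
by log-convexity (\ref{eq:H}) also holds with $\sigma=4/3$. Finally, for $\sigma\ge4/3$ we have
$\sigma<2\le\sigma/(2-\sigma)$, so (\ref{eq:H}) forces $\varphi(2)<1$. \hfill$\Box$

\medskip
For a set $U$ of nodes in a tree cut at depth $t$, let $\mu(U)$ be the conditional
$\P_1$-probability, given the tree, that all nodes of $U$ are members. Given the tree, each child
$v$ of a member is a member independently with probability $rL^{(v)}/(1+rL^{(v)})$. So $\mu(U)$ is
a product over the edges between the root and $U$, and therefore
\begin{equation}
\label{eq:FKG}
\mu(U)\mu(U')\le\mu(U\cup U').
\end{equation}

\begin{lemma}
\label{l:multi}
If $\varphi(s)<1$, there is $h>0$ such that $\E_0\sum_U(e^h-1)^{|U|}\mu(U)^s$ is bounded uniformly
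in the depth $t$.
\end{lemma}
\noindent{\bf Proof:}
Let $x=e^h-1$, $W(U)=L_t\mu(U)$ and $H_t=\E_0\sum_{U\ne\emptyset}x^{|U|}W(U)^s$. If $U_v$ is the
part of $U$ in the subtree of a child $v$ of the root, then
\[
W(U)=e^{-a}\prod_{v:U_v=\emptyset}(1+rL^{(v)})\prod_{v:U_v\ne\emptyset}rW^{(v)}(U_v).
\]
The root may or may not belong to $U$, so $M_t(s)+H_t=(1+x)M_t(s)\exp(br^sH_{t-1})$, with
$H_{-1}=0$. Thus $y_t=br^sH_t$ satisfies $y_t\le\varphi(s)((1+x)e^{y_{t-1}}-1)$. For small $y>0$
and then small $x$, this map sends $[0,y]$ into itself. It remains to use $\mu\le e^aW$.
\hfill$\Box$

\section{Conditions for recovery without seeds}
\label{sec:upper}

In this section $n=m^{\gamma+o(1)}$ for a fixed $\gamma>1$. Let
\[
\theta_0=\inf\{\sigma/(\sigma-1):\ 1<\sigma<2,\ \varphi>1\mbox{ on }[1,\sigma]\}.
\]
Since $\varphi(s)\ge br^s$, we have $2\le\theta_0\le\max(2,\log b/\log a)$.

\begin{theorem}
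\label{thm:upper}
Let $b<b_*(a)$. For some $c>0$ there is an algorithm that uses no seeds, makes at most $n^{1-c}$
queries and a.a.s.\ recovers the community. On $G(n,p)$ it a.a.s.\ outputs $o(m)$ nodes. If
$\gamma>\theta_0$, its running time is also at most $n^{1-c}$.
\end{theorem}

The proof rests on three lemmas, which select nodes, exploit collisions and clean up the result.

\subsection{Selection rules}

A \emph{rule} consists of a depth $\ell$, a finite list of trees of depth $\ell$ with some nodes at
depth $\ell$ marked, and a probability. If the first $\ell$ generations of a tree are on the list,
the rule selects each marked node with that probability. Otherwise it selects nothing. Let $A$ be
the mean number of selected members under $\P_1$, and $B$ the mean number of selected nodes under
$\P_0$.

\begin{lemma}
\label{l:rule}
Let $u>1$. If $\varphi>1$ on $[1,u]$, there is a rule with $A>1$ and $B\le A^{u/(u-1)}$. If
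$\varphi>1$ on $[u,\infty)$, there is a rule with $0<A<1$ and $B\le A^{u/(u-1)}$.
\end{lemma}
\noindent{\bf Proof:}
The sets $\{\varphi_t\le1\}$, $t\ge1$, are compact and decrease to $\{\varphi\le1\}$. So for some
$t\ge1$ and $\varepsilon>0$ the convex function $g=\log\varphi_t-\varepsilon$ is positive on the given
interval. Put $x=\max_{1\le s<u}g(s)/(s-u)<0$ in the first case and $x=\min_{s>u}g(s)/(s-u)>0$ in the
second. By convexity, $g(s)\ge(s-u)x$ for all $s\ge1$.

For a node $v$ at depth $\ell$, let $T_i$ be the subtree of its ancestor at depth $i$, with the
branch towards $v$ removed. Mark $v$ if
\[
S(v):=r^\ell\prod_{i=0}^{\ell-t}L_t(T_i)\ge e^{x\ell}.
\]
By the Palm formula for Poisson offspring, the $\P_0$-mean of a sum over $v$ is $b^\ell$ times an
expectation over independent $T_i\sim\P_0$. The $\P_1$-mean of a sum over members $v$ is $a^\ell$
times an expectation over independent $T_i\sim\P_1$. Selecting all marked nodes therefore gives
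\[
A=a^\ell\,\P_1^{\otimes}(S\ge e^{x\ell})=b^\ell\,\E_0^{\otimes}[S;\,S\ge e^{x\ell}]\ge e^{x\ell}B.
\]
Since $\E_1(rL_t)^{s-1}=\varphi_t(s)/a$, Cram\'er's theorem yields
\[
\lim_{\ell\to\infty}\frac1\ell\log A=\inf_{s\ge1}\big(\log\varphi_t(s)-(s-1)x\big)\ge\alpha+\varepsilon,
\qquad\alpha:=-(u-1)x.
\]
Take $\ell$ large and keep a finite list of trees that carries half of $A$. Choose the selection
probability so that $A=e^{(\alpha+\varepsilon')\ell}$, with $0<\varepsilon'<\min(\varepsilon,|\alpha|)$.
Then $B\le2e^{(-ux+\varepsilon')\ell}\le A^{u/(u-1)}$. \hfill$\Box$

\medskip
To use a rule in $G$, we maintain a set of \emph{discovered} nodes. To \emph{process} a node is to
query it and to declare its undiscovered neighbours discovered; they become its children, in random
order. The rest of the answer is not used for the moment, so only the pairs between this node and
the undiscovered nodes are exposed. A discovered node that has not been processed is \emph{fresh}.
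We apply a rule to a fresh node by building its tree to depth $\ell$, and we abandon the tree once
it is larger than every tree on the list. This takes $O(1)$ queries, and the selected nodes are
fresh. Applying the rule to all nodes of a set produces the next \emph{generation}.

Our \emph{target} is to discover $2\varepsilon_nm$ members, where $\varepsilon_n\to0$ comes from
Lemma~\ref{l:clean} below. The estimates (\ref{eq:run}) and Lemma~\ref{l:collide} are asserted for as
long as the target has not been reached and $o(n)$ nodes have been discovered.

Condition on $\mathcal C$ and on the past. The numbers of member and non-member children of a
processed node are binomial, and within $o(1)$ of the Poisson laws defining $\P_0$ and $\P_1$. So a
member yields $O(1)$ selected nodes, of which $A+o(1)$ on average are members. A non-member yields
on average $B+o(1)$ selected nodes and $O(m/n)$ selected members. Let the $i$-th generation
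descending from a given fresh set have $n_i$ nodes and $m_i$ members. Then a.a.s., for all
$i\le g=O(\log n)$,
\begin{equation}
\label{eq:run}
n_i\le\big(n_0B^i+(m_0+n_0m/n)\max(A,B)^i\big)m^{o(1)},\qquad m_i\ge m_0A^im^{-o(1)}.
\end{equation}
The first bound follows by iterating the $2\times2$ matrix of means and applying Markov's
inequality. The second requires that $A>1$ and $m_0\ge\log^2n$, or that $A<1$ and
$m_0A^g\ge m^{\Omega(1)}$. It follows from Azuma's inequality: if $m_i\ge\log^2n$, then
$m_{i+1}\ge(A-o(1))m_i$ except with probability $\exp(-\Omega(\log^{3/2}n))$.

\subsection{Collisions}

Call a set of fresh nodes an \emph{$x$-set} if it has at most $m^{x+o(1)}$ nodes and at least
$\max(m^{x-o(1)},\log^2n)$ members. Fix $\theta>2$ and a rule with $A>1$ and $B\le A^\theta$, and put
$\kappa=(\theta-\gamma)/(\theta-1)<1$.

\begin{lemma}
\label{l:collide}
Let $0\le x<y<\min(1,2x-\kappa)$ and $z=(1+y)/2$. Suppose we are given a fresh set $X$ and a family
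$\mathcal X$ of at most $\exp(m^{x+o(1)})$ subsets of $X$, one of which is an $x$-set. Then a.a.s.\ we
can find a $y$-set with $|X|m^{\theta(z-x)+o(1)}$ queries.
\end{lemma}
\noindent{\bf Proof:}
Run the rule from $X$ for $\lfloor(z-x)\log_Am\rfloor$ generations. For $S\in\mathcal X$, let $Y(S)$ be
the descendants of $S$ in the last generation. Fix a small $\iota>0$ and discard $S$ if
$|Y(S)|>m^{x+\theta(z-x)+\iota}$. By (\ref{eq:run}), the $x$-set is not discarded, and for it $Y(S)$
has at least $m^{z-o(1)}$ members.

Query the last generation, using only the edges inside it. These pairs have not been exposed
before, and the nodes remain fresh. For the $x$-set, $Y(S)$ spans at least
$m^{2z-1-o(1)}=m^{y-o(1)}$ edges. For any remaining $S$, the number of edges in $Y(S)$ that have a
non-member end is binomial, with mean at most
\[
m^{2x+2\theta(z-x)-\gamma+2\iota+o(1)}=m^{y-(\theta-1)(2x-\kappa-y)+2\iota+o(1)}\le m^{y-2\iota}.
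\]
It exceeds $m^{y-\iota}$ with probability at most $\exp(-m^{y-\iota})$. As $y-\iota>x$, a.a.s.\ this
happens for no $S$. Choose the $S$ for which $Y(S)$ spans the most edges, and take
$\lceil m^y\rceil$ of these edges, or all of them if there are fewer. Degrees are at most $\log n$,
so their ends form a $y$-set. \hfill$\Box$

\subsection{Cleaning up}

Let $R=\lceil\log\log n\rceil$. For a graph $H$, let $K(H)$ be its largest subgraph of minimum degree
at least two in which every node is within distance $R$ of a node of degree at least three. It is
monotone in $H$, and it is computed in nearly linear time by repeatedly deleting offending nodes.

\begin{lemma}
\label{l:clean}
Fix $c>0$ with $m\le n^{1-c}$. There is $\varepsilon_n\to0$, $\varepsilon_n\ge1/\log n$, such that the
following holds a.a.s., uniformly over subgraphs $H$ of $G$ with at most $n^{1-c}$ nodes. If $H$
contains all edges within distance $R$ of some $\varepsilon_nm$ nodes of $\Gamma$, then $K(H)$ differs
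from $\mathcal K$ in $o(m)$ nodes. In $G(n,p)$, every subgraph $H$ of this size has $|K(H)|=o(m)$.
\end{lemma}
\noindent{\bf Proof:}
For a set $U$ of $u$ non-members, let $e(U)$ count the edges inside $U\cup\mathcal C$ that touch $U$.
A.a.s.\ $e(U)\le u+(u+m)/R^2$ whenever $u\le n^{1-c}$, since the failure probability is at most
\[
\sum_u\Big(\frac{en}u\Big)^u\Big(\frac{eb(u+m)}n\Big)^{u+(u+m)/R^2}
\le\sum_u\big(O(1)\,n^{-c/R^2}\big)^{u+m}=o(1).
\]
Let $F=K(H)\setminus\mathcal K$ and $U=F\setminus\mathcal C$. By the structure of $G[\mathcal C]$, at
most $|F\cap\mathcal C|$ edges of $K(H)$ inside $\mathcal C$ touch $F$. So at most
$|F|+(|F|+m)/R^2$ edges of $K(H)$ touch $F$.

The number of these edges also equals $|F|+Y/2$, where $Y$ is $\sum_{v\in F}(\deg v-2)$ plus the
number of edges leaving $F$, all computed in $K(H)$. At most $Y$ nodes of $F$ have degree above two.
The others form at most $3Y/2$ paths of at most $2R$ nodes. Hence $|F|\le4RY$, and so $|F|=O(m/R)$.
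The same argument with $\mathcal C=\emptyset$ applies to $G(n,p)$.

For the other inclusion we use \cite[Theorem~3.9 and Proposition~3.11]{BJR07}: for each $\delta>0$
there is $\eta>0$ such that a.a.s.\ any set of at most $\eta m$ nodes of $\Gamma$ has total degree at
most $\delta m$ in $\Gamma$, and its deletion leaves a component that misses at most $\delta m$ nodes
of $\Gamma$. For small $\delta$ and $\eta$ this large component is not a tree, since deleting one more
node would halve a tree.

Take $\varepsilon m$ nodes of $\Gamma$, and let $\delta<\varepsilon$. One of the first
$\lceil1/\eta\rceil$ distance layers around them in $\Gamma$ has at most $\eta m$ nodes. After its
deletion the large component meets our set, so it lies inside that layer. Letting $\varepsilon$ and
$\delta$ tend to zero slowly, we see that $H$ contains a graph $\Gamma'$ obtained from $\Gamma$ by
deleting $o(m)$ nodes.

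Compute $K(\Gamma')$ by deleting nodes of degree at most one whenever possible. Every other deletion
destroys a path of more than $R$ nodes or an isolated cycle. As $\Gamma$ has $o(m)$ cycles of length
at most $R$, there are $o(m)$ such deletions. Hence $K(\Gamma')$ is the 2-core of $\Gamma-F'$ for some
set $F'$ of $o(m)$ nodes.

Fix $j$. Only $o(m)$ nodes of $\Gamma$ are within distance $j$ of $F'$. Any other node of $\mathcal K$
starts two non-backtracking walks of length $j$ in $\Gamma-F'$ with different first steps. If it is
outside the 2-core of $\Gamma-F'$, it therefore lies in a tree component or a maximal pendant tree
with at least $j$ nodes. Delete the top node of each such pendant tree, at most $m/j$ nodes in all.
The nodes in question are now outside the large component, so for large $j$ there are at most
$\delta m$ of them. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:upper}:}
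We first choose $\sigma\in(1,2)$ and $1<\tau<\sigma/(2-\sigma)$ with $\varphi>1$ on
$[1,\sigma]\cup[\tau,\infty)$. The set $\{\varphi\le1\}$ is empty or a compact interval $[s_-,s_+]$ with
$s_->1$. If it is empty or $s_-\ge2$, take $\sigma$ close to $2$. Otherwise $s_+<s_-/(2-s_-)$: if not,
Lemma~\ref{l:phi}(i) would give (\ref{eq:H}) for every larger value of $b$, contrary to $b<b_*$. Then
take $\sigma$ just below $s_-$ and $\tau$ just above $s_+$.

Put $\theta=\sigma/(\sigma-1)$ and $\vartheta=\tau/(\tau-1)$. We can take $\theta$ arbitrarily close to
$\theta_0$, and the inequality $\tau<\sigma/(2-\sigma)$ says that
\[
\theta<2\vartheta .
\]
Lemma~\ref{l:rule} provides a growth rule with $A>1$, $B\le A^\theta$, and a sifting rule with
$A'<1$, $B'\le(A')^\vartheta$. Let $h>0$ be small. Set $x=0$ if $\gamma>\theta$ and $x=\kappa+2h$
otherwise. Set $y=x+h$, $z=(1+y)/2$, $x'=\max(x,h)$ and
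\[
u=1-x'-\frac{\theta(z-x)}{\vartheta}=(1-x)\Big(1-\frac\theta{2\vartheta}\Big)-O(h)>0.
\]

\emph{Sifting.} Start from $\lceil m^{\gamma-u}\rceil$ random nodes, of which $m^{1-u+o(1)}$ are
members. Run the sifting rule for $g$ generations, where $(A')^g=\Theta(m^{x'+u-1})$. By
(\ref{eq:run}), this takes $m^{\gamma-u+o(1)}$ queries. The last generation $X$ has at least
$m^{x'-o(1)}$ members, and
\begin{equation}
\label{eq:cost}
|X|\,m^{\theta(z-x)}\le m^{\gamma-u+o(1)}+m^{x+\theta(1-x)/2+O(h)}.
\end{equation}
Both exponents are below $\gamma$, because $x>\kappa$ means $x+\theta(1-x)<\gamma$.

\emph{The first collisions.} If $\gamma\le\theta$, let $\mathcal X$ consist of all subsets of $X$ with at
most $m^x$ nodes. If $\gamma>\theta$, process the descendants of each $v\in X$ to depth $R^2$, and let
$S_v$ be the fresh nodes at that depth. Then $|S_v|\le(\log n)^{R^2}=m^{o(1)}$. If $v$ is a member,
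comparison with a supercritical branching process shows that $S_v$ is a $0$-set with conditional
probability bounded away from zero. So a.a.s.\ some $S_v$ is a $0$-set. We let $\mathcal X=\{S_v\}$ and
replace $X$ by the union of these disjoint sets. In both cases Lemma~\ref{l:collide} yields a
$y$-set, at the cost (\ref{eq:cost}) times $m^{o(1)}$.

\emph{Amplification.} Apply Lemma~\ref{l:collide} repeatedly, with the current set as the only
element of $\mathcal X$. Each application passes from an $x$-set to an $(x+h)$-set with
$m^{x+\theta(1-x)/2+O(h)}$ queries, and this exponent decreases in $x$. Once $x>1-2h$, run the growth
rule for $\lceil3h\log_Am\rceil$ further generations, at cost $m^{1+O(h)}$. By (\ref{eq:run}) this
would produce more than $m$ members, so the target must have been reached. We cap the queries of
these three stages at $n^{1-2c}$ for a small $c>0$. A.a.s.\ the cap is not met before the target.

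\emph{Output.} Every discovered member is connected in $G[\mathcal C]$ to a member of the initial
sample, or to a member discovered from a non-member. There are $m^{1-\Omega(1)}$ of these, and the
components other than $\Gamma$ have size $O(\log m)$. So at least $\varepsilon_nm$ discovered nodes lie in
$\Gamma$. Query all nodes within distance $R$ of the discovered ones, which multiplies the cost by
$n^{o(1)}$. Output $K(H)$, where $H$ is the graph of all edges seen. Lemma~\ref{l:clean} applies.
When $\gamma>\theta$, no search over subsets is made and the time per query is $n^{o(1)}$.
\hfill$\Box$

\section{Non-detectability conditions for seedless algorithms}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
Let $b>b_*(a)$, $m\to\infty$ and $m\le\sqrt n$. There is $C=C(a,b)$ such that, for every algorithm
that makes at most $n/\log^Cn$ queries, the total variation distance between the laws of its
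transcript on $G$ and on $G(n,p)$ tends to zero. Moreover, a.a.s.\ it queries only $o(m)$ members.
\end{theorem}

Since an algorithm can query its own output, any set of $O(m)$ nodes that it returns contains $o(m)$
members. We first analyse a game in which the tree structure is given away for free, and then show
that the game can simulate the graph.

Fix $b'\in(b_*,b)$. In this section $\P_0,\P_1,L,\mu,\varphi$ refer to the parameters $(a,b')$, while
$p=b/n$ as before. By Lemma~\ref{l:phi}, (\ref{eq:H}) holds with some $\sigma\ge4/3$. Put
$s=\sigma/(2-\sigma)\ge2$, so that
\begin{equation}
\label{eq:identity}
s-\sigma(s-1)/2=\sigma .
\end{equation}
By log-convexity we can fix $\sigma_1\in(1,\sigma)$ with $\varphi(\sigma_1)<1$.

\subsection{A game on a forest}

The game is played on $2D$ independent trees, cut at depth $D$. Tree $i$ is drawn from $\P_1$ with
probability $\rho_i=O(m/n)$, and from $\P_0$ otherwise. Let $X$ be the set of members. The player sees
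the whole forest, but not $X$, and picks at most $D$ nodes, one at a time. After each pick, the pairs
that it forms with the earlier picks are \emph{examined} one by one. Independently, each pair is
revealed to be a \emph{link} with probability $q$ if it lies in $X$, and with probability $p$
otherwise. In the \emph{null game} all $\rho_i$ are zero.

\begin{lemma}
\label{l:game}
Let $\delta=D/n\le\log^{-C}n$, with $C$ large enough. Then the observations of the player in the two
games are at total variation distance $o(1)$, and a.a.s.\ only $o(m)$ members are picked.
\end{lemma}
\noindent{\bf Proof:}
Put $\Lambda=\lceil\log n\rceil$. We may assume that the player is deterministic and stops as soon as
some node has $\Lambda$ links. Such a stop has probability $o(1)$ in the null game, and hence in both
games once the lemma is proved for the stopped player.

\emph{Step 1: conditioning on the forest.} The $\chi^2$-distance between the two laws of the forest is
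at most $\prod_i(1+\rho_i^2M(2))-1=o(1)$. Given the forest, the sets $X_i$ of members in the different
trees are independent. For a nonempty set $U$ in tree $i$ we have $\P(U\subset X)=z_i\mu(U)$, where
$z_i\le2\rho_iL^{(i)}$ is the posterior probability that the root is a member. Let
\[
G_i(x)=\sum_{U\subset\text{tree }i}(e^x-1)^{|U|}\mu(U)^{\sigma_1},
\]
and let $h$ be given by Lemma~\ref{l:multi} for $\sigma_1$. By Markov's inequality, a.a.s.\ in the null
game, and thus in both games,
\begin{equation}
\label{eq:good}
\sum_iz_i^j\le\Lambda D(m/n)^j\quad(j=2,s),\qquad G_i(h)\le n^2\quad\mbox{for all }i.
\end{equation}
From now on we fix such a forest. Put $\varepsilon=h/\Lambda$. By (\ref{eq:FKG}),
$G_i(x)G_i(x')\le G_i(x+x')$, so
\begin{equation}
\label{eq:Geps}
G_i(\varepsilon)\le e^2 .
\end{equation}
Let $\mathcal O$ be the intersection of two independent copies of $X$, and $\mathcal O_i$ its part in
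tree $i$. Given $\mathcal O_i\ne\emptyset$, the mean of $e^{h|\mathcal O_i|}$ is
$\sum_U(e^h-1)^{|U|}\mu(U)^2\le n^2$. H\"older's inequality gives, for every set $U$ in tree $i$,
\begin{equation}
\label{eq:overlap}
\E\big[e^{\varepsilon|\mathcal O_i|};\ \mathcal O_i\ne\emptyset,\ U\subset\mathcal O_i\big]
\le e^2z_i^2\,\mu(U)^{2-2/\Lambda}.
\end{equation}

\emph{Step 2: a supermartingale.} Call a link \emph{planted} if it lies in $X$. Call a set of pairs
\emph{acyclic} if it forms a forest, without loops or multiple edges, when each tree is contracted to
a point. Let $\E_{\rm null}$ denote expectation over the links of the null game. For a pair $e$ put
\[
\xi_e=\frac{(q-p)(\one\{e\mbox{ is a link}\}-p)}{p(1-p)},
\]
so that $1+\xi_e$ is the likelihood ratio of a pair inside $X$. Then $\E_{\rm null}\xi_e=0$ and
$\E_{\rm null}|\xi_e|^j=O(n^{j-1}/m^j)$ for $j=2,s$. Put $\eta_j=C_0n^{j-1}/m^j$ for a large constant
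$C_0$, and note that $\eta_2\ge1$.

For a set of nodes $U$ and a set of pairs $J$ with set of ends $V(J)$, define
\[
Z_t(U,J)=\E_X\Big[\one\{U\cup V(J)\subset X\}\,\one\{J\cup P_t(X)\mbox{ is acyclic}\}
\prod_{e}(1+\xi_e)\Big].
\]
Here $P_t(X)$ is the set of links inside $X$ found by time $t$, and the product is over the pairs
$e\subset X$, $e\notin J$, examined by time $t$. Thus $Z_t(U,\emptyset)$ is the density, with respect to
the null game, of the event that $U\subset X$ and the planted links are acyclic. If $e\notin J$ is
examined next, then
\begin{equation}
\label{eq:step}
0\le Z_{t+1}(U,J)\le Z_t(U,J)+\xi_eZ_t(U,J\cup\{e\}).
\end{equation}
Indeed, let $Z'=Z_t(U\cup e,J)$ and $Z''=Z_t(U,J\cup\{e\})\le Z'$. If $e$ is a link, the increment is
$(1+\xi_e)Z''-Z'$. If not, it is $\xi_eZ'$ with $\xi_e<0$. Both are at most $\xi_eZ''$.

The Hessian of $\|x\|^s$ in Euclidean space has norm at most $s(s-1)\|x\|^{s-2}$. So Taylor's formula
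bounds $\E_{\rm null}\|x+\xi_ey\|^s-\|x\|^s$ by a constant times
$\|x\|^{s-2}\|y\|^2\,\E_{\rm null}\xi_e^2+\|y\|^s\,\E_{\rm null}|\xi_e|^s$. For large $C_0$ this implies
\begin{equation}
\label{eq:taylor}
\E_{\rm null}\|x+\xi_ey\|^s\le(\|x\|^2+\eta_2\|y\|^2)^{s/2}+\eta_s\|y\|^s .
\end{equation}
Fix $U$ and $J_0$, and define
\begin{equation}
\label{eq:Psi}
\Psi_t(U,J_0)=\sum_{J'}\eta_s^{|J'|}\Big(\sum_J\eta_2^{|J|}Z_t(U,J_0\cup J'\cup J)^2\Big)^{s/2},
\end{equation}
where $J'$ and $J$ are disjoint sets of pairs outside $J_0$ that are unexamined at time $t$. Examining
a pair of $J_0$ does not change $\Psi_t$. When $e\notin J_0$ is examined, apply (\ref{eq:step}) and
(\ref{eq:taylor}) to the vector indexed by $J\not\ni e$, for each $J'\not\ni e$. The two terms on the
right of (\ref{eq:taylor}) are the terms $J'$ and $J'\cup\{e\}$ of $\Psi_t$. So $\Psi_t$ is a
supermartingale, even given the outcomes on $J_0$. For any stopping time $t$, therefore,
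\begin{equation}
\label{eq:moment}
\E_{\rm null}\big[Z_t(U,J_0)^s\mid\mbox{all pairs of $J_0$ are links}\big]\le\Psi_0(U,J_0).
\end{equation}
In the same way, using $\E_{\rm null}(x+\xi_ey)^2\le x^2+\eta_2y^2$,
\begin{equation}
\label{eq:second}
\E_{\rm null}Z_t(\emptyset,\emptyset)^2\le\sum_J\eta_2^{|J|}Z_0(\emptyset,J)^2.
\end{equation}

\emph{Step 3: the inner sum.} Let $U$ meet $k\ge1$ trees, in the sets $U_i$. Let $J_1$ be an acyclic set
of pairs in $U$, and let $c=k-|J_1|$ be the number of components into which it groups these trees.
We claim that
\begin{equation}
\label{eq:inner}
\sum_{J:\,J\cap J_1=\emptyset}\eta_2^{|J|}Z_0(U,J_1\cup J)^2
\le\Lambda^{O(k)}(c-1)!\,\eta_2^{c-1}\prod_{i:U_i\ne\emptyset}z_i^2\mu(U_i)^{2-2/\Lambda}.
\end{equation}
The left side is the mean, on the event $U\subset\mathcal O$, of the sum of $\eta_2^{|J|}$ over the sets
$J$ of pairs in $\mathcal O$ with $J_1\cup J$ acyclic. If $\mathcal O$ meets $k+d$ trees, then
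$|J|\le d+c-1$. The number of sets $J$ of size $j$ is at most
$|\mathcal O|^{2j}/j!\le j!\,(4/\varepsilon^2)^je^{\varepsilon|\mathcal O|}$. So this sum is at most
\[
d!\,(c-1)!\,(16\eta_2/\varepsilon^2)^{d+c-1}e^{\varepsilon|\mathcal O|}.
\]
Now use (\ref{eq:overlap}) in each tree. Summing over the $d$ additional trees gives a factor at most
$(e^2\sum_iz_i^2)^d/d!$. By (\ref{eq:good}), what remains is a geometric series in $d$ with ratio
$O(\Lambda^3\delta)=o(1)$. This proves (\ref{eq:inner}). When $U=\emptyset$ and $\mathcal O$ meets $d\ge1$
trees, we have $|J|\le d-1$. The same computation then bounds the right side of (\ref{eq:second}) by
$1+O(\sum_iz_i^2)=1+o(1)$.

\emph{Step 4: counting planted chains.} A \emph{chain} of length $\ell\ge0$ is a sequence
$w=(u_0,v_0,\ldots,u_\ell,v_\ell)$ in which $u_j$ and $v_j$ lie in the same tree, possibly with $u_j=v_j$,
and these $\ell+1$ trees are distinct. Let $U_w$ be its set of nodes and $J_w$ the set of pairs
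$\{v_{j-1},u_j\}$. Let $t_w$ be the time just before $\{u_0,v_\ell\}$ is examined, or the time at which
$u_0$ is picked if $u_0=v_\ell$. Let $E_w$ be the event that this time occurs and that all pairs of
$J_w$ have by then been found to be links. Put $Y_w=\one_{E_w}Z_{t_w}(U_w,\emptyset)$. We claim that
\begin{equation}
\label{eq:chains}
\sum_w\E_{\rm null}Y_w=o(m).
\end{equation}
Give $w$ the weight $f(w)=\prod_j\mu(\{u_j,v_j\})^{\sigma/2}$. For chains of a given length $\ell$,
H\"older's inequality gives
\begin{equation}
\label{eq:holder}
\sum_w\E_{\rm null}Y_w\le\Big(\E_{\rm null}\sum_w\one_{E_w}f(w)\Big)^{1-1/s}
\Big(\sum_wf(w)^{1-s}\,\E_{\rm null}Y_w^s\Big)^{1/s}.
\end{equation}

The first sum has a bound that holds for every course of the game. Index matrices by the picked
nodes. Let $\mathbf A$ be the adjacency matrix of the links, so $\|\mathbf A\|\le\Lambda$. Let
$\mathbf F$ have the entry $\mu(\{u,v\})^{\sigma/2}$ when $u,v$ lie in the same tree, and zero otherwise.
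It is block diagonal, and by (\ref{eq:Geps}) each block has Frobenius norm $O(\Lambda)$. Hence
\begin{equation}
\label{eq:first}
\sum_w\one_{E_w}f(w)\le\one^T\mathbf F(\mathbf A\mathbf F)^\ell\one\le D\Lambda^{O(\ell+1)}.
\end{equation}

For the second sum, note that $Y_w=(q/p)^\ell Z_{t_w}(U_w,J_w)$ on $E_w$. So (\ref{eq:moment}) gives
\[
\E_{\rm null}Y_w^s\le p^\ell(q/p)^{s\ell}\,\Psi_0(U_w,J_w)\le\eta_s^\ell\,\Psi_0(U_w,J_w).
\]
Consider a term $J'$ of $\Psi_0$. It vanishes unless $J_1=J_w\cup J'$ is acyclic. Apply
(\ref{eq:inner}) with $U=U_w\cup V(J')$. Here $k\ge\ell+1$ and $|U|\le2|J_1|+2\le2k$. Since $c\le n$ and
$n^{s/2-1}\eta_2^{s/2}=O(\eta_s)$, we have
\[
\big((c-1)!\,\eta_2^{c-1}\big)^{s/2}\le(c-1)!\,O(\eta_s)^{c-1}.
\]
Also $f(w)^{1-s}\le\prod_i\mu(U_i)^{-\sigma(s-1)/2}$. By (\ref{eq:identity}), the total power of
$\mu(U_i)$ is then $\sigma-s/\Lambda\ge\sigma_1$. The total power of $\eta_s$ is $\ell+|J'|+c-1=k-1$. So
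the pair $(w,J')$ contributes at most
\[
\Lambda^{O(k)}(c-1)!\,\eta_s^{k-1}\prod_{i:U_i\ne\emptyset}z_i^s\mu(U_i)^{\sigma_1}.
\]
Given $U$, the pair $(w,J')$ is determined by $J_1$, $u_0$ and $v_\ell$, because $J_1$ is acyclic. The sum
of $(c-1)!$ over these choices is at most
\[
4k^2\sum_{c=1}^k\frac{(2k^2)^{k-c}}{(k-c)!}\,k^{c-1}\le e^{O(k)}k!.
\]
By (\ref{eq:Geps}), the sum of $\prod_iz_i^s\mu(U_i)^{\sigma_1}$ over the sets $U$ that meet $k$ trees and
have at most $2k$ nodes is at most $\Lambda^{O(k)}(\sum_iz_i^s)^k/k!$. Finally,
$\eta_s\sum_iz_i^s=O(\Lambda\delta)$ by (\ref{eq:good}). Altogether,
\begin{equation}
\label{eq:secondsum}
\sum_wf(w)^{1-s}\,\E_{\rm null}Y_w^s\le\eta_s^{-1}\sum_{k\ge\ell+1}\big(\Lambda^{O(1)}\delta\big)^k .
\end{equation}
By (\ref{eq:holder})--(\ref{eq:secondsum}), chains of length $\ell$ contribute at most
$m\,\Lambda^{O(\ell+1)}\delta^{1+\ell/s}$. The implied constants do not depend on $\ell$ or $C$. For large
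$C$, summing over $\ell$ gives (\ref{eq:chains}).

\emph{Step 5: conclusion.} The term $\E_{\rm null}Y_w$ is the probability, in the actual game, that $E_w$
occurs, that $U_w\subset X$, and that the planted links are acyclic at time $t_w$. The first planted link
that breaks acyclicity joins the two ends of such a chain, and this pair is a link with conditional
probability $q$. So acyclicity is ever broken with probability at most $q\cdot o(m)=o(1)$.

At the end of the game, $Z=Z_t(\emptyset,\emptyset)$ thus has mean $1-o(1)$. By Step~3 it has second
moment at most $1+o(1)$, so $\E_{\rm null}|Z-1|=o(1)$. This is the first assertion. The second follows
from (\ref{eq:chains}) applied to the chains $(v,v)$. \hfill$\Box$

\subsection{From the game to the graph}

\noindent{\bf Proof of Theorem~\ref{thm:lower}:}
Let the budget be $Q=\lfloor n/\log^Cn\rfloor$. Both graph models are invariant under relabelling. We may
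therefore assume that new neighbours are presented in random order, and that a query of an unseen node
is a request for a uniformly random unseen node. Such an algorithm makes sense on a graph of any size.
Each query reveals new neighbours whose number is dominated by a sum of two binomials of total mean
$a+b$. So we may also assume that the algorithm halts once it has seen $D_0=\lceil(1+2a+2b)Q\rceil$ nodes.

First let the graph have $\Poi(m)$ members and $\Poi(n-m)$ non-members, with the same $p$ and $q$. The
null graph has $\Poi(n)$ non-members. Give each node an independent uniform mark in $[0,1]$, and answer a
request for an unseen node by the unseen node with the least mark. Put $x=2D_0/n$. A.a.s.\ more than
$D_0$ nodes have marks below $x$, and they suffice for all requests.

Call a node \emph{known} if it has been seen or has mark below $x$. Given the past and the membership of
the known nodes, the numbers of unknown members and non-members are independent Poisson variables. They
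arise from the means $(1-x)m$ and $(1-x)(n-m)$ by thinning with the probability of having no edge to a
queried node.

A player can reproduce this process in the game with $D=4D_0$. Put
\[
y=(1-x)m(q-p)/a,\qquad\nu=(1-x)b-yb'\to b-b'>0.
\]
Use two pools of $D$ trees, with $\rho_i=m/n$ in the first and $\rho_i=(1-x)mp/\nu$ in the second. The
player begins by picking $\Poi(2D_0)$ roots from the first pool. These are the nodes with marks below
$x$. When the algorithm queries a new node $u$, its edges to known, unqueried nodes are read off from the
links. To generate its unknown neighbours, the player picks each child of $u$ in the forest with
probability $y$, and also picks $\Poi(\nu)$ unused roots from the second pool.

Among these candidates the non-members are Poisson with mean $(1-x)(n-m)p$. Independently, the members are
Poisson with mean $(1-x)mq$ if $u$ is a member, and $(1-x)mp$ otherwise. The player discards every
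candidate that has a link to a node queried before $u$. This is exactly the required thinning. No pair is
used twice, and a.a.s.\ at most $D$ picks are needed. In the null game the same procedure generates the
null graph. Hence, after increasing $C$ by one, Lemma~\ref{l:game} proves the theorem for Poisson sizes.
It also shows that a.a.s.\ only $o(m)$ members become known.

It remains to fix the sizes. At the end, let $N$ members be known, and let $m'$ be the conditional mean of
the number of unknown members. Then $\E N=o(m)$, since $N$ is at most a $\Poi(m)$ variable. We have
$\E(N+m')=m$, and the law of total variance gives $\mathrm{Var}(N+m')=m-\E m'=\E N$. So
$N+m'=m+o(\sqrt m)$ and $m'=m-o(m)$ in probability. By the local limit theorem,
\[
\frac{\P(\Poi(m')=m-N\mid N,m')}{\P(\Poi(m)=m)}\to1\quad\mbox{in probability}.
\]
The same holds for the non-members, and for the null graph, because only $o(n)$ nodes become known. The
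product of these ratios is the density of the revealed data for fixed sizes with respect to Poisson sizes.
The two laws are therefore at total variation distance $o(1)$. \hfill$\Box$

\begin{remark}
The exponent in the condition $m\le\sqrt n$ cannot be raised. If $m\ge n^{1/2+\varepsilon}$, the average
degree of $(n/m)^2\log n$ random nodes already reveals that a community is present, for any $a$ and $b$.
\end{remark}

\section{The threshold for large degrees}
\label{sec:large}

\begin{theorem}
\label{thm:large}
Let $\Omega=0.5671\ldots$ solve $\Omega e^\Omega=1$. Then $a^2/b_*(a)\to\Omega^2=0.3216\ldots$ as
$a\to\infty$.
\end{theorem}
\noindent{\bf Proof:}
Fix $\lambda=a^2/b\in(0,1/e)$ and let $a\to\infty$. Then $l=\log(1/r)\to\infty$ and
$\varphi(s)=\lambda e^{-(s-2)l}M(s)$. Let $\beta=\varphi(2)$, so that $\lambda=\beta e^{-\beta}$. Note that
$\lambda<\Omega^2$ if and only if $\beta<\Omega$, that is, if and only if $\beta<\log(1/\beta)$.

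We first show that $\varphi$ returns to the value one near $s=2l/\beta$. For $s\ge2$, (\ref{eq:M}) gives
$\log M(s)\ge\beta s(s-1)/2$. Hence, for fixed $y>2/\beta$ and large $a$, we have $\varphi(s)>1$ for all
$s\ge yl$.

Next fix $0<y<2/\beta$ and $0<c<1-\beta y/2$. We claim that, for large $a$, $\varphi_t(j)\le r^{c(j-2)}$
for all $t$ and all integers $3\le j\le yl$. This holds for $t=0$. If it holds for $t$, then by (\ref{eq:M}),
\[
\log M_{t+1}(j)=\sum_{i=2}^j\binom ji\varphi_t(i)\le\beta\binom j2+o(1),
\]
uniformly in $j$ and $t$. Therefore
\[
\log\varphi_{t+1}(j)\le\log\beta+o(1)-(j-2)\Big(l-\frac{\beta(j+1)}2\Big)\le-c(j-2)l,
\]
which proves the claim. By log-convexity, $\varphi<1$ on $[2,yl-1]$. Also $M(3)$ stays bounded.

For $\varepsilon\in(0,1)$ we have $M(2)^{1+\varepsilon}M(3)^{-\varepsilon}\le M(2-\varepsilon)\le M(2)$. So
$\varphi(2-x/l)\to\beta e^x$ for each fixed $x>0$. For $\sigma=2-x/l$, the second point in (\ref{eq:H}) is
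$\sigma/(2-\sigma)=2l/x-1$.

If $\beta<\log(1/\beta)$, take $x$ strictly between these numbers. Then (\ref{eq:H}) holds with
$\sigma=2-x/l$ for large $a$. If $\beta>\log(1/\beta)$, again take $x$ between them. For $\sigma\le2-x/l$ the
first inequality in (\ref{eq:H}) fails by log-convexity, since $\varphi(2-x/l)>1>\varphi(2)$. For larger
$\sigma$ the second inequality fails, since $2/x>2/\beta$. \hfill$\Box$

\section{Implications for local graph clustering}
\label{sec:implications}

To see what Theorem~\ref{thm:lower} says about seeds, we record a by-product of Section~\ref{sec:upper}.

\begin{theorem}
\label{thm:seed}
Let $n=m^{\gamma+o(1)}$ with $\gamma>\theta_0$, and let $\varepsilon>0$. Given one uniformly random member as
a seed, the community can be recovered with probability at least $\zeta-o(1)$ in time
$m^{\theta_0/2+\varepsilon}$.
\end{theorem}
\noindent{\bf Proof:}
Take a growth rule with $\theta<\gamma$ close to $\theta_0$. Process the descendants of the seed to depth
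$R^2$. They number $m^{o(1)}$ and can be coupled with a tree of law $\P_1$. With probability $\zeta-o(1)$,
the last level is then a $0$-set. Continue with the amplification and output stages in the proof of
Theorem~\ref{thm:upper}, which do not use the condition $b<b_*$. \hfill$\Box$

\medskip
Thus, for $b>b_*$ and $\gamma>\theta_0$, a single seed lowers the cost from at least $n/\mathrm{polylog}(n)$
to a power of $m$ that does not depend on $\gamma$. When no seed is available, it is common to restart a
local method such as APPR from many nodes \cite{Letal09}. By Theorem~\ref{thm:lower}, no way of choosing
these nodes, and no choice of damping factor or ranking function, avoids nearly linear total work. For
$b<b_*$, in contrast, the algorithm can produce its own seeds at sublinear cost. It does so even though the
conductance of the community, about $b/(a+b)$, is close to one near the threshold for large $a$.

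The threshold is not visible in a mean-field calculation. Replacing $L_t$ by its mean turns $\varphi(s)$
into $br^s$, and (\ref{eq:H}) into the spectral condition $\lambda<1$. The whole range
$a^2/b_*<\lambda<1$ is due to the fluctuations of the scores. Fluctuations are what harms Personalized
PageRank in \cite{AKL18}, whereas the selection rules profit from them.

\section{Conclusions and future research}
\label{sec:conclusions}

For sparse planted ER subgraphs of polynomial size at most $\sqrt n$, we have located the boundary between
communities that can be found in a polynomially small part of the graph and communities that cannot be
detected without a seed or a nearly full scan. For large degrees it lies at $\lambda=\Omega^2$, below both
the spectral and the belief propagation thresholds.

Several cases remain open. We have not treated $b=b_*$ or $1<a<\sqrt e$. For $b<b_*$, we do not know whether
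the exponent $\gamma-u$ in the proof of Theorem~\ref{thm:upper} is optimal, or whether the exhaustive search
used when $\gamma\le\theta_0$ can be avoided. For $m\ge n^{1/2+\varepsilon}$, detection is easy and
Theorem~\ref{thm:upper} still applies. We conjecture that $b_*$ remains the threshold for recovery there.
Our results also concern bounded degrees, and it would be interesting to have an analogue for the growing
degrees, with $q/p$ bounded, considered in \cite{AKL18}.

\begin{table}[ht]
\caption{Notation}
\label{tab:notation}
\centering
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$n$, $m$ & numbers of nodes in the graph and in the community $\mathcal C$\\
$p=b/n$, $q=a/m$ & edge probabilities in the background and inside $\mathcal C$\\
$r$, $\lambda$ & $a/b$ and the signal-to-noise ratio $a^2/b$\\
$\Gamma$, $\mathcal K$ & giant component of $G[\mathcal C]$ and its 2-core\\
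$\P_0$, $\P_1$ & laws of the tree of a non-member and of a member\\
$L_t$ & likelihood ratio of the first $t$ generations\\
$M(s)$, $\varphi(s)$ & $\sup_t\E_0L_t^s$ and $br^sM(s)$\\
$\mu(U)$ & $\P_1$-probability, given the tree, that $U$ consists of members\\
$b_*(a)$ & threshold above which (\ref{eq:H}) holds\\
$A$, $B$ & mean numbers selected by a rule: members under $\P_1$, nodes under $\P_0$\\
\hline
\end{tabular}
\end{table}

\end{document}
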